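\documentclass[10pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{lem}{Lemma}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Sharp moment bounds for the reliability measure of a finite discrete distribution by an exchange of mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sharp bounds for $P(S\ge k)$ when $S$ takes values in $\{0,\ldots,n\}$ and its first three moments are known, in the form stated in [Di Cecco, arXiv:1201.6387]. One exchange of mass yields both bounds and their extremal distributions. These are unique when the upper bound is below $1$, respectively when the lower bound is above $0$. The facets of the associated polytope follow as a consequence.
\end{abstract}

\section{Introduction}

Consider a random variable $S$ with values in $I=\{0,\ldots,n\}$, and write $R_{k,n}=P(S\ge k)$ and $\mu_j=E[(S/n)^j]$. When $S$ counts the working components of a system, $R_{k,n}$ is its $k$--out--of--$n$ reliability. Di Cecco \cite{DC12} determined the maximum and the minimum of $R_{k,n}$ given $\mu_1,\mu_2,\mu_3$, together with distributions attaining them. His main theorem lists the facets of the polytope of all possible vectors $(\mu_1,\mu_2,\mu_3,R_{k,n})$. In this paper we prove these results by a simpler route.

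The cases of one and two moments are treated in \cite{ZK} and \cite{DC11}. Earlier, Pr\'ekopa \cite{Pr} had posed the problem as a linear program in the binomial moments and characterized its dual feasible bases, for any number of moments. Boros and Pr\'ekopa \cite{BP} derived closed forms, including those for three moments; see also \cite{Si}. On an interval, the corresponding results are the Chebyshev--Markov--Stieltjes inequalities, in which the measure with the largest atom at a point is also extremal for the two tails at that point. For this theory and its discrete version see \cite{KS,KN}. Thus we claim no novelty for the bounds, or for the statement of Theorem~\ref{thm: main} below.

These approaches all have to establish that certain polynomials lie above or below the step function $1_{\{x\ge k\}}$. In \cite{DC12} this is done through the signs of $5\times5$ determinants, in three cases according to the position of the jump, after a theorem on general position. Sharpness then has a separate source: the subdivision of the moment space, linear programming duality, or the existence of canonical representations.

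We never compare a polynomial with the step function. We scan the atoms of a distribution outwards from $k$. Either the support already has the extremal form, or the scan shows how to move mass from the tails to $k$ without changing the moments. This one alternative gives both the existence of the extremal distribution and its optimality for the two tails. It needs no determinant, no duality theorem and no knowledge of cyclic polytopes. It is the same for every position of $k$, for boundary and interior moment vectors, and for any number of moments.

The tools used along the way are classical. Adjacent pairs of points are those of Gale's evenness condition \cite{Ga} and of \cite{Pr}. Counting sign changes, and perturbing by a signed measure with vanishing moments, are standard in moment problems \cite{KS}. Step~1 of Appendix~A is the usual argument for a maximal atom; for $k=n$ it appears in \cite[Section 2]{PYY}. What we contribute is the scan, and its use in place of the polynomial majorants.

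Section~\ref{sec: comb} describes the extremal distribution for $m$ moments, and Section~\ref{sec: result} makes it explicit for $m=3$. The two principal proofs are in the appendices.

\section{Some Combinatorics}\label{sec: comb}

Fix $m,n\ge1$. Let $\mathcal P(\mu)$ be the compact set of distributions on $I$ with moments $\mu=(\mu_1,\ldots,\mu_m)$. We always assume that it is not empty. We write $P(x)$ for $P(S=x)$, call $x$ an \emph{atom} if $P(x)>0$, and say that a set \emph{carries} $P$ if it contains every atom.

A polynomial of degree at most $m$ has the same expectation throughout $\mathcal P(\mu)$. Hence a set $A$ of at most $m+1$ points carries at most one member of $\mathcal P(\mu)$, whose masses must be
\begin{equation}\label{eq: lagrange}
P(a)=E\Bigg[\prod_{b\in A\setminus\{a\}}\frac{S-b}{a-b}\Bigg],\qquad a\in A.
\end{equation}

Call $A\subseteq I$ a \emph{$k$--set} if $k\in A$ and $A\setminus\{k\}$ splits into disjoint \emph{pieces}, each of which is a pair $\{a,a+1\}$ or one of the singletons $\{0\}$, $\{n\}$. The next theorem is proved in Appendix~A.

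\begin{thm}\label{thm: main}
For each $k\in I$, exactly one distribution $P_k\in\mathcal P(\mu)$ is carried by a $k$--set of at most $m+1$ points. It maximizes each of
\[
P(S=k),\qquad P(S\ge k),\qquad P(S\le k)
\]
over $\mathcal P(\mu)$, and it is the only maximizer whenever the maximum in question is less than $1$.
\end{thm}

To see the mechanism, take $m=3$, $n=9$, $k=4$ and a distribution with atoms $1,2,6,9$. Pairing points outwards from $4$ gives the pieces $\{1,2\}$, $\{6,7\}$, $\{9\}$, and so a $4$--set with too many points. Add the masses $\varepsilon\,(4,-9,10,-9,4)$ at its consecutive points $1,2,4,6,7$. The three moments do not change, and mass is removed only from atoms. Each of $P(S<4)$ and $P(S>4)$ drops by $5\varepsilon$.

\section{The main result}\label{sec: result}

From now on $m=3$, $n\ge4$ and $1\le k\le n$. The other cases are trivial: $R_{0,n}=1$, and for $n\le3$ the moments determine the distribution by \eqref{eq: lagrange}. The upper bound will come from $P_h$ with $h=k$, and the lower bound from $P_h$ with $h=k-1$.

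\subsection{Facets and point location}

An $h$--set of four points, or \emph{$h$--quadruple}, consists of $h$, a pair and an endpoint. So the $h$--quadruples form four blocks:
\[
\left\{
\begin{array}{lll}
\{0,i,i+1,h\}, & 1\le i\le h-2 & \text{block \textbf{1}};\\
\{0,h,i,i+1\}, & h+1\le i\le n-1 & \text{block \textbf{2} (absent if $h=0$)};\\
\{t,t+1,h,n\}, & 0\le t\le h-2 & \text{block \textbf{3} (absent if $h=n$)};\\
\{h,t,t+1,n\}, & h+1\le t\le n-2 & \text{block \textbf{4}}.
\end{array}
\right.
\]
A smaller $h$--set can be enlarged one point at a time. If its largest missing point $y$ exceeds $h$, add $y$ and split $\{y,\ldots,n\}$ afresh into pairs and possibly $\{n\}$. Otherwise add the smallest missing point and do the same at the left end. Thus $P_h$ is always carried by an $h$--quadruple.

Put $r_x=\big(x/n,(x/n)^2,(x/n)^3,1_{\{x\ge k\}}\big)$, and let $\langle A\rangle$ be the convex hull of $\{r_x: x\in A\}$. Then $\Phi=\langle I\rangle$ is the set of possible vectors $(\mu_1,\mu_2,\mu_3,R_{k,n})$. Its bases are $B_L=\langle\{0,\ldots,k-1\}\rangle$ and $B_U=\langle\{k,\ldots,n\}\rangle$. A facet is \emph{upper}, \emph{lower} or \emph{vertical} according as the last coordinate of its outer normal is positive, negative or zero. The following is Theorem~3.1 of \cite{DC12}, with the extreme values of $k$ made explicit. We deduce it from Theorem~\ref{thm: main} in Appendix~B.

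\begin{thm}\label{thm: facets}
For $n\ge4$ and $1\le k\le n$, the polytope $\Phi$ has dimension $4$ and no vertical facet.

Its upper facets are the simplexes $\langle A\rangle$, with $A$ a $k$--quadruple of block \textbf{1}, \textbf{2} or \textbf{3}, together with $B_U$ if $k\le n-3$. In that case the $k$--quadruples of block \textbf{4} triangulate $B_U$.

Its lower facets are the simplexes $\langle A\rangle$, with $A$ a $(k-1)$--quadruple of block \textbf{2}, \textbf{3} or \textbf{4}, together with $B_L$ if $k\ge4$. In that case the $(k-1)$--quadruples of block \textbf{1} triangulate $B_L$.
\end{thm}

The support of $P_h$ can be read from the moments. For $e\in\{0,n\}$ let
\[
\theta_e=\frac{E[S(S-e)(S-h)]}{E[(S-e)(S-h)]},
\]
that is,
\[
\theta_0=\frac{n(n\mu_3-h\mu_2)}{n\mu_2-h\mu_1},\qquad
\theta_n=\frac{n\big(n\mu_3-(h+n)\mu_2+h\mu_1\big)}{n\mu_2-(h+n)\mu_1+h}.
\]
The integers $\lfloor\theta_0\rfloor$ and $\lfloor\theta_n\rfloor$ are the indices $i^*$ and $t^*$ of \cite{DC12}. Set $A_e=\{e,h,\lfloor\theta_e\rfloor,\lceil\theta_e\rceil\}$, or $A_e=\{e,h\}$ if the denominator vanishes. Call $A_e$ a \emph{candidate} if it is contained in $I$.

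\begin{thm}\label{thm: location}
For each $h\in I$, one of the candidates carries $P_h$, and no other member of $\mathcal P(\mu)$ is carried by a candidate.
\end{thm}

\begin{proof}
Let the $h$--quadruple $\{e,h,j,j+1\}$ carry $P_h$. The polynomial $(x-e)(x-h)$ vanishes at $e$ and $h$, and has the same strict sign at $j$ and $j+1$. So its expectation vanishes only if neither $j$ nor $j+1$ is an atom. Otherwise $\theta_e$ is an average, with positive weights, of the atoms among $j,j+1$. In both cases $A_e$ is a candidate and carries $P_h$.

Conversely, a candidate with two points outside $\{e,h\}$ is an $h$--set. Any other candidate lies in a set $\{e,h,y\}$, and the scan of Appendix~A covers such a set by an $h$--set of at most four points. The uniqueness in Theorem~\ref{thm: main} now applies.
\end{proof}

It is therefore enough to evaluate \eqref{eq: lagrange} on the candidates and keep a result which belongs to $\mathcal P(\mu)$. For a candidate of four points the total mass and the moments are automatically right, by Lagrange interpolation, and only the signs have to be checked.

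\subsection{The bounds and the extremal distributions}

Write
\[
M(a,b,c)=E[(S-a)(S-b)(S-c)]=n^3\mu_3-(a+b+c)n^2\mu_2+(ab+bc+ca)n\mu_1-abc.
\]
On the quadruple $\{0,h,i,i+1\}$, formula \eqref{eq: lagrange} gives the masses
\[
\begin{aligned}
\pi_0&=-\frac{M(h,i,i+1)}{h\,i\,(i+1)}, &\qquad \pi_h&=\frac{M(0,i,i+1)}{h(h-i)(h-i-1)},\\
\pi_i&=\frac{M(0,h,i+1)}{i(h-i)}, & \pi_{i+1}&=-\frac{M(0,h,i)}{(i+1)(h-i-1)}.
\end{aligned}
\]
On the quadruple $\{h,t,t+1,n\}$ it gives
\[
\begin{aligned}
p_h&=\frac{M(t,t+1,n)}{(h-n)(h-t)(h-t-1)}, &\qquad p_t&=-\frac{M(h,t+1,n)}{(h-t)(n-t)},\\
p_{t+1}&=\frac{M(h,t,n)}{(h-t-1)(n-t-1)}, & p_n&=\frac{M(h,t,t+1)}{(n-h)(n-t)(n-t-1)}.
\end{aligned}
\]
Since $R_{k,n}=1-P(S\le k-1)$, Theorem~\ref{thm: main} now reads as follows.

\begin{thm}\label{thm: bounds}
Let $n\ge4$ and $1\le k\le n$. Over $\mathcal P(\mu)$, the maximum of $R_{k,n}$ is attained by $P_k$ and the minimum by $P_{k-1}$. According to the block of an $h$--quadruple carrying $P_h$, their values are
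\[
\begin{array}{c|c|c}
\text{block} & \max R_{k,n}\quad(h=k) & \min R_{k,n}\quad(h=k-1)\\ \hline
\mathbf 1 & \pi_k & 0\\
\mathbf 2 & \pi_k+\pi_i+\pi_{i+1} & \pi_i+\pi_{i+1}\\
\mathbf 3 & p_k+p_n & p_n\\
\mathbf 4 & 1 & p_t+p_{t+1}+p_n
\end{array}
\]
The maximizer is unique if the maximum is less than $1$, and the minimizer is unique if the minimum is positive.
\end{thm}

\begin{rem}
Uniqueness is asserted in \cite{DC12} without these two conditions, but they cannot be dropped. For $n=5$, the masses $(1,0,6,0,1)/8$ and $(0,4,0,4,0)/8$ on $1,\ldots,5$ have the same first three moments, and both give $R_{1,5}=1$. Their reflections under $x\mapsto5-x$ both give $R_{5,5}=0$.
\end{rem}

As an example, let $n=7$ and $h=k=4$, and take the moments of the binomial distribution with parameter $1/2$. The denominator of $\theta_0$ vanishes, and $A_0=\{0,4\}$ does not reproduce the third moment. On the other hand $\theta_7=3/2$, so $A_7=\{1,2,4,7\}$, with masses $(35,63,245,17)/360$. Hence $\max R_{4,7}=131/180$.

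\section*{Appendix A: Proof of Theorem \ref{thm: main}}

\begin{lem}
Any points $x_0<\cdots<x_{m+1}$ carry a nonzero signed measure $\sigma$ which annihilates the polynomials of degree at most $m$. For every such $\sigma$, the partial sums $c_j=\sigma(x_0)+\cdots+\sigma(x_j)$, $0\le j\le m$, are nonzero and alternate in sign.
\end{lem}

\begin{proof}
There are $m+1$ homogeneous equations in $m+2$ unknowns, so $\sigma$ exists. The function $C(x)=\sigma((-\infty,x])$ equals $c_j$ on $[x_j,x_{j+1})$ and vanishes elsewhere. For $\deg g\le m$ we have $\int Cg'\,dx=-\sum_j g(x_j)\sigma(x_j)=0$. If $C$ had fewer than $m$ sign changes, we could choose $g'\ne0$ with a simple zero at each of them and $Cg'\ge0$, making the integral positive. So the $m+1$ numbers $c_j$ have $m$ sign changes.
\end{proof}

Put $c_{-1}=c_{m+1}=0$. Then $\sigma(x_j)=c_j-c_{j-1}$, so the masses of $\sigma$ alternate in sign as well. Moreover, if $\sigma(x_j)>0$, then
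\begin{equation}\label{eq: tails}
\sigma(\{x<x_j\})=c_{j-1}<0\ \text{ unless } j=0,\qquad
\sigma(\{x>x_j\})=-c_j<0\ \text{ unless } j=m+1.
\end{equation}

Call $P\in\mathcal P(\mu)$ \emph{reduced} if it is carried by a $k$--set of at most $m+1$ points.

\medskip\noindent\textbf{Step 1.} \emph{A reduced distribution is the unique maximizer of the mass at $k$. In particular, there is at most one.}

Let $P$ be carried by a $k$--set $A$ with $|A|\le m+1$, and let $f(x)=\prod_{a\in A\setminus\{k\}}(x-a)/(k-a)$. Each piece of $A$ contributes a factor which is nonnegative on $I$, so $f>0$ on $I\setminus A$. For every $Q\in\mathcal P(\mu)$,
\[
Q(k)\le E_Q[f(S)]=E_P[f(S)]=P(k).
\]
Equality forces $A$ to carry $Q$, and then $Q=P$ by \eqref{eq: lagrange}.

\medskip\noindent\textbf{Step 2.} \emph{If $P$ is not reduced, it can be changed within $\mathcal P(\mu)$ so that $P(k)$ strictly increases, while each of $P(S<k)$ and $P(S>k)$ strictly decreases or stays equal to $0$.}

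Scan $I$ upwards from $k+1$. On meeting an atom $a$ which has not yet been taken, take $a$ and $a+1$ (only $a$, if $a=n$). Scan downwards from $k-1$ in the same way, taking $a$ and $a-1$ (only $a$, if $a=0$). The points taken, together with $k$, form a $k$--set $A$ carrying $P$, so $|A|\ge m+2$. By construction, the first, third, fifth, \ldots\ points of $A$ on either side of $k$, counted from $k$, are atoms.

Choose $m+2$ consecutive points of $A$ which include $k$ and its neighbours in $A$. This is possible because $m+2\ge3$. Let $\sigma$ be the measure of the Lemma on these points, with $\sigma(k)>0$. Its masses alternate, so it is negative only at atoms of $P$. Hence $P+\varepsilon\sigma\in\mathcal P(\mu)$ for small $\varepsilon>0$, and the mass at $k$ has increased. If $P(S<k)>0$, then a chosen point lies below $k$, and $P(S<k)$ decreases by \eqref{eq: tails}. If $P(S<k)=0$, then no point of $A$ lies below $k$, and it stays $0$. The same holds above $k$.

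\medskip\noindent\textbf{Conclusion.} By compactness, among the maximizers of $P(S\ge k)$ there is one with the largest mass at $k$. By Step~2 it is reduced, and by Step~1 it is the only reduced distribution, $P_k$. If the maximum is less than $1$, then every maximizer has $P(S<k)>0$, so it is reduced by Step~2 and equals $P_k$. Step~2 is symmetric in the two tails, so the same reasoning applies to $P(S\le k)$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm: facets}}

An affine dependence among five points $r_x$ is a measure $\sigma$ as in the Lemma, with $m=3$ and $\sigma(\{x<k\})=0$. The partial sums being nonzero, there is none if the points meet both bases. (With $m+2$ points and $m$ moments, this is Theorem~2.1 of \cite{DC12}.) So $\dim\Phi=4$. A vertical facet would give a nonzero polynomial of degree at most $3$ with four roots, so there is none.

A point of $\Phi$ cannot be moved upwards within $\Phi$ exactly when it lies on an upper facet. In other words, $P$ maximizes $R_{k,n}$ for its own moments exactly when $\sum_xP(x)r_x$ lies on an upper facet.

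Let $G\ne B_U$ be an upper facet, and let $V=\{x:r_x\in G\}$. Then $|V|\ge4$, and $V$ contains a point below $k$. The uniform distribution on $V$ is a maximizer with $R_{k,n}<1$, so it is reduced by Theorem~\ref{thm: main}. Thus $V$ is a $k$--quadruple, of block \textbf{1}, \textbf{2} or \textbf{3}.

Conversely, let $A$ be a $k$--quadruple of one of these blocks. The uniform distribution on $A$ is reduced, hence a maximizer, so the barycentre of $\langle A\rangle$ lies on an upper facet $G$. Being a face, $G$ contains $\langle A\rangle$. Then $G\neq B_U$, and $G=\langle A\rangle$ by the previous paragraph.

The face $B_U$ is a facet exactly when it has at least four vertices, that is, when $k\le n-3$. In that case take a point of $B_U$. The corresponding $P_k$ has no mass below $k$. Discard the pieces below $k$ from a $k$--quadruple carrying it, and enlarge what remains as in Section~\ref{sec: result}. The result lies in $\{k,\ldots,n\}$, so it is a quadruple of block \textbf{4}. Hence the simplexes of block \textbf{4} cover $B_U$. They meet in common faces, since the uniqueness of $P_k$ gives $\langle A\rangle\cap\langle A'\rangle=\langle A\cap A'\rangle$ for any two $k$--quadruples.

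Finally, replacing $S$ by $n-S$ maps $\Phi$ affinely onto the polytope with threshold $n-k+1$, and exchanges lower and upper facets. It turns $(k-1)$--quadruples into $(n-k+1)$--quadruples and reverses the order of the four blocks. This gives the lower facets. \qed

\end{document}
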